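# Ideal influence tests: sharp bounds on the evidence for an instantaneous cause over large alphabets

Claude

*Autonomous unpublished manuscript*

### Abstract

Ratios of universal enumerable semimeasures can favor one direction of instantaneous influence between two timeseries. The maximal strength of this evidence is determined for large alphabets. For two series of $n$ samples over $q\geqslant 3$ symbols, with partial computable mechanisms that are given $n$ and $q$, it is $(2n-1)\log\ln q$ bits, within an error $O(1+n\ln\ln q/\ln q)$. Within the same error, this is the maximal violation of the on-line chain rule, and the maximal excess of associated over enumerable information transfer is $(n-1)\log\ln q$.

For every finite alphabet, the maximal violation of the chain rule is characterized within a logarithmic term by a probabilistic problem that does not involve computability. For binary series this shows that the known lower bound of $\log\frac32$ bits per pair of samples is not optimal. The exact binary rate is left open.

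## Introduction

A joint distribution of two timeseries can be factorized with $x_i$ as a cause of $y_i$, or with $y_i$ as a cause of $x_i$. Both factorizations give the same likelihood. Bauwens [4] observed that this symmetry breaks when each hypothesis is represented by a universal enumerable semimeasure. Three linear lower bounds are given there:

- for the violation of the on-line chain rule [4, Lemma 2.13];
- for the test of instantaneous direction [4, Proposition 2.12];
- for the excess of associated over enumerable information transfer [4, Proposition 3.6].

This paper investigates how far these bounds can be improved.

For one pair of $b$-bit samples, the violation comes from Gács' theorem on the complexity of complexity [9], whose sharp form $\log b+O(1)$ is in [7]. The construction of [3] iterates that theorem and gains about $\log b$ bits per pair of samples. For binary series, it is shown in [5] that the maximal violation per pair is asymptotically at least $\log\frac32$ and less than $1$. The value $\frac32$ is optimal for a game with one round, and it is left open in [5] whether the opposing strategy for that game can be iterated. Related phenomena appear in Muchnik's paradox [10, 2]. Under space bounds the linear violation disappears [6].

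**Overview of results.** Section 1 defines the tests and states the main result, Proposition 1.2. As the alphabet size $q$ grows, the optimal rates per pair of samples in the three bounds are

$$2\log\ln q+o(1),\qquad 2\log\ln q+o(1),\qquad \log\ln q+o(1).$$

Hence the gain in [3] can be doubled, and no further improvement is possible. If the alphabet is unrestricted, and the complexity is at most $\rho$ nats per symbol for large $\rho$, the first two rates hold with $e\rho$ in place of $\ln q$ (Proposition 1.3).

Section 2 derives the upper bounds from a maximal inequality that replaces Bayes' rule for enumerable semimeasures. Section 3 constructs data that attain them. Section 4 shows that the method of Section 3 is optimal for the chain rule over every finite alphabet. It also raises the binary lower bound to $\log 1.50003$. This gain is numerically tiny, but it shows that the iteration considered in [5] does not exist.

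**Definitions and notation.** The alphabet $\Sigma$ is $\{0,\dots,q-1\}$ with $q\geqslant2$, or the set $\omega$ of natural numbers. Let $N=2n$. A pair $x,y\in\Sigma^n$ is identified with $z=x_1y_1\dots x_ny_n\in\Sigma^N$. The length of a string $v$ is $l(v)$, its prefix of length $i$ is $v^i$, and $\epsilon$ is the empty string. The logarithm $\log$ has base 2, and $[\cdot]$ is the indicator of a condition.

A semimeasure is a function $P\geqslant 0$ on $\Sigma^N$ with sum at most 1. For a shorter string $v$, $P(v)$ is the sum of $P$ over the extensions of $v$. A function is enumerable if it is the limit of a computable nondecreasing sequence of rational functions. *All algorithms receive $n$, and also $q$ if the alphabet is finite.*

Let $m(z)=m(x,y)$ be any universal enumerable semimeasure on $\Sigma^N$, and let $m(y)$ be one on $\Sigma^n$. The relations $\leqslant^*$ and $\leqslant^+$ hold within a multiplicative and an additive constant. These constants, and those in $O(\cdot)$, depend only on the choice of the universal elements. If a construction needs a further integer parameter $\rho$, its versions are summed with weights of order $(1+|\rho|)^{-2}$, and this factor is lost.

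## 1 Ideal tests for instantaneous influence

This section recalls the causal semimeasures and the tests of [4], and states the maximal values of these tests.

### 1.1 Causal semimeasures

**Definition 1.1.** Let $I\subseteq\{1,\dots,N\}$.

- A *rule* is a function $\sigma:\Sigma^{<N}\to\Sigma$.
- A string $v$ *follows $\sigma$ on $I$* if $v_i=\sigma(v^{i-1})$ for all $i\in I$ with $i\leqslant l(v)$.
- A function $Q\geqslant0$ on $\Sigma^N$ is *causal with inputs $I$* if for every rule $\sigma$,
$$\sum\{Q(z): z\text{ follows }\sigma\text{ on }I\}\leqslant1 .$$

The standard example is the output probability of a randomized machine that reads the symbols at positions in $I$, produces the other symbols, and need not halt.

Extend $Q$ to a function $\hat Q$ on prefixes, by $\hat Q(v)=\sup_a\hat Q(va)$ if $l(v)+1\in I$, and $\hat Q(v)=\sum_a\hat Q(va)$ otherwise. Then $Q$ is causal iff $\hat Q(\epsilon)\leqslant1$. This condition is decidable for rational functions with finite support, so the usual mixture gives a universal enumerable element. The universal elements for even inputs and for odd inputs are denoted by

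$$m_X(z)=m(x|y\uparrow),\qquad m_Y(z)=m(y|x\uparrow^+).$$

Exchanging $x$ and $y$ defines $m(y|x\uparrow)$ and $m(x|y\uparrow^+)$. These are length conditional versions of the on-line a priori probabilities of [8]. They correspond to the structural equations with partial computable functions in [4], and causal semimeasures are understood in this sense throughout.

Let $p_i=m(z^i)/m(z^{i-1})$. The causal semimeasures *associated* with $m$ are

$$m(x\lceil y\uparrow)=\prod_{i\text{ odd}}p_i,\qquad m(y\lceil x\uparrow^+)=\prod_{i\text{ even}}p_i .$$

### 1.2 Maximal values of the tests

The three quantities from the introduction are

$$
\begin{aligned}
G(x,y)&=\log\frac{m(x,y)}{m(x|y\uparrow)\,m(y|x\uparrow^+)},\\[1ex]
D(x,y)&=\log\frac{m(y|x\uparrow)\,m(x|y\uparrow^+)}{m(x|y\uparrow)\,m(y|x\uparrow^+)},\\[1ex]
A(x,y)&=\log\frac{m(x\lceil y\uparrow)}{m(x|y\uparrow)} .
\end{aligned}
$$

Both $G$ and $D$ measure evidence against the hypothesis that $X$ is an instantaneous cause of $Y$. For $G$ the alternative allows hidden variables. For $D$ the alternative is the opposite direction. The quantity $A$ is the associated minus the enumerable information transfer from $y$ to $x$. Let also $A'=\log\big(m(y\lceil x\uparrow^+)/m(y|x\uparrow^+)\big)$.

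Backward induction shows that the sum of $m_Xm_Y$ over the extensions of $v$ is at most $\hat m_X(v)\hat m_Y(v)$. Thus $m_Xm_Y$ is an enumerable semimeasure, and so is the numerator of $D$. Together with $m(\epsilon)\geqslant^*1$, this gives

$$G\geqslant^+0,\qquad D\leqslant^+G,\qquad G=^+A+A'. \tag{1}$$

**Proposition 1.2.** *Let $n\geqslant1$, $q\geqslant3$ and $\eta=1+n\ln\ln q/\ln q$. The maxima over $x,y\in\Sigma^n$ satisfy*

$$
\begin{aligned}
\max G&=(2n-1)\log\ln q+O(\eta),\\
\max D&=(2n-1)\log\ln q+O(\eta),\\
\max A&=(n-1)\log\ln q+O(\eta).
\end{aligned}
$$

*A single pair attains all three values within $O(\eta)$.*

For $n\leqslant\ln q/\ln\ln q$ the error is $O(1)$. In this range the largest likelihood ratio between the two directions equals $(\ln q)^{2n-1}$ within a constant factor.

**Proposition 1.3.** *Let $\Sigma=\omega$. There is a $\rho_0$ such that for all integers $n\geqslant1$ and $\rho\geqslant\rho_0$, the maxima of $G$ and of $D$ over the pairs with $m(x,y)\geqslant e^{-2n\rho}$ both equal*

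$$2n\log(e\rho)+O\Big(\frac{n\log\rho}{\rho}+\log(n\rho)\Big).$$

Data can also reject both instantaneous directions. Apart from the error term, this costs at most one bit of evidence per symbol.

**Corollary 1.4.** *For every $n\geqslant 1$ and every square $q\geqslant9$, there are $x,y\in\Sigma^n$ with*

$$\min\{G(x,y),G(y,x)\}\geqslant(2n-1)(\log\ln q-1)-O(\eta).$$

## 2 Upper bounds from associated causal semimeasures

Conditional probabilities of an enumerable semimeasure need not be enumerable. This section constructs an enumerable substitute for their product, and estimates the loss.

### 2.1 A maximal inequality

The condition on $g$ below is the one used to calibrate running maxima of martingales in [11]. Here it is applied once for each input symbol.

**Lemma 2.1.** *Let $P_0\leqslant P_1\leqslant\dots$ be semimeasures on strings of some fixed length, and let $I$ be a set of positions. Let $g:(0,1]\to[0,\infty)$ be nonincreasing with $\int_0^1g\leqslant1$. Then*

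$$Q(z)=\sup_t\;P_t(z)\prod_{i\in I}g\Big(\frac{P_t(z^i)}{P_t(z^{i-1})}\Big)$$

*is causal with inputs $I$. Terms with $P_t(z)=0$ are read as zero.*

*Proof.* Fix a rule $\sigma$. Let $Z_v$ be the set of full length extensions of $v$ that follow $\sigma$ at the positions of $I$ beyond $l(v)$. Define $F_T^v(z)$ like $Q(z)$, with the supremum restricted to $t\leqslant T$ and the product restricted to $i>l(v)$. It is shown by backward induction on $l(v)$ that for all $T$,

$$\sum_{z\in Z_v}F^v_T(z)\leqslant P_T(v).$$

This is immediate if $v$ has full length. If $l(v)+1\notin I$, add the inequalities for the children of $v$.

Otherwise let $u=v\sigma(v)$, so that $Z_v=Z_u$. It can be assumed that $P_T(u)>0$. Let $t_0$ be the first time with $P_{t_0}(u)>0$. Put $\gamma_t=g(P_t(u)/P_T(v))$ for $t_0\leqslant t\leqslant T$, and $\gamma_{T+1}=0$. The numbers $\gamma_t$ are nonincreasing, and $g(P_t(u)/P_t(v))\leqslant\gamma_t$. Since $F_t^u(z)$ is nondecreasing in $t$,

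$$F_T^v(z)\leqslant\max_{t_0\leqslant t\leqslant T}\gamma_tF_t^u(z)\leqslant\sum_{t=t_0}^T(\gamma_t-\gamma_{t+1})F_t^u(z).$$

Sum over $z$ and use the induction hypothesis. With $P_{t_0-1}(u)=0$, the result is at most

$$\sum_{t=t_0}^T(\gamma_t-\gamma_{t+1})P_t(u)=\sum_{t=t_0}^T\gamma_t\big(P_t(u)-P_{t-1}(u)\big)\leqslant P_T(v)\int_0^1g .$$

This completes the induction. The lemma follows by taking $v=\epsilon$ and $T\to\infty$. □

Let $g$ also be positive, continuous and computable. Apply the lemma to an enumeration of $m$ by functions with finite support. Then $Q$ is enumerable, and letting $t\to\infty$ shows that $Q(z)\geqslant m(z)\prod_{i\in I}g(p_i)$.

For odd inputs this is a lower bound on $m_Y$. For $m_X$, apply the lemma to the marginal of $m$ on $\Sigma^{N-1}$ with even inputs. The resulting function of $z^{N-1}$ is also causal as a function of $z$. Dividing the associated semimeasures by these two lower bounds gives

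$$A\leqslant^+\sum_{i\text{ even},\ i<N}\log\frac1{p_i\,g(p_i)},\qquad A'\leqslant^+\sum_{i\text{ odd}}\log\frac1{p_i\,g(p_i)} . \tag{2}$$

### 2.2 Finite alphabets

The natural choice of $g$ is proportional to $1/p$, truncated near $1/q$. The next lemma shows that on every string the truncation costs little.

**Lemma 2.2.** *Let $q\geqslant3$, $\delta=1/(2\ln q)$ and $r=\delta^2/(16q)$. For all $z\in\Sigma^N$,*

$$\sum_{i\leqslant N}\log\max\{1,r/p_i\}=O(1+n/\ln q).$$

*Proof.* The function $g_0(p)=\frac q4\min\{(qp)^{-1/2},(qp)^{-3/2}\}$ has integral 1 over $(0,\infty)$. Let $Q_I$ be obtained from $m$ and $g_0$ by Lemma 2.1. Summing over all fixed assignments to the input positions shows that $\sum_zQ_I(z)\leqslant q^{|I|}$. Therefore

$$\sum_I(\delta/q)^{|I|}(1-\delta)^{N-|I|}Q_I$$

is an enumerable semimeasure. Its value at $z$ is at least $m(z)\prod_i\big(1-\delta+\delta g_0(p_i)/q\big)$. By universality of $m$, the product is $O(1)$.

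For $p\leqslant r$ one has $\delta g_0(p)/q=\sqrt{r/p}$. Hence the $i$-th factor is at least $(1-\delta)\max\{1,r/p_i\}^{1/2}$. Take logarithms and use $\delta<\frac12$. □

*Proof of Proposition 1.2, first part: upper bounds.* Let

$$M=1+\ln(1/r)=\ln q+2\ln\ln q+O(1),\qquad g(p)=\frac1{M\max\{p,r\}} .$$

Then $\int_0^1g=1$ and $1/(pg(p))=M\max\{1,r/p\}$. By (2) and Lemma 2.2,

$$A\leqslant(n-1)\log\ln q+O(\eta),\qquad A'\leqslant n\log\ln q+O(\eta). \tag{3}$$

The bounds for $G$ and $D$ follow from (1). □

### 2.3 Unrestricted alphabets

*Proof of Proposition 1.3, first part: upper bounds.* For an integer $\rho\geqslant1$, take $g(p)=p^{1/\rho-1}/\rho$. The parameter $\rho$ costs $2\log\rho+O(1)$ in each inequality of (2). Since $\prod_{i<N}p_i\geqslant m(z)$,

$$D\leqslant^+G\leqslant^+\frac1\rho\log\frac1{m(x,y)}+(2n+3)\log\rho . \tag{4}$$

If $m(x,y)\geqslant e^{-2n\rho}$, the right side is at most $2n\log(e\rho)+3\log\rho$. □

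In [4, Proposition 2.12], $D$ is proportional to the total binary length $\ell\geqslant 2n$ of the samples. Since $\log(1/m(x,y))=O(\ell)$, inequality (4) with $\rho=\lceil\ell/n\rceil$ gives $D\leqslant O(n\log(\ell/n))$. Proportionality is therefore possible only when the average length of a sample is bounded.

## 3 Lower bounds from random rules

The data are found by a game, as in [10, 7, 5]: weight is placed on some strings, and the construction waits until the causal semimeasures respond. The strategy is described by a random rule that is revealed in stages. This makes it possible to gain a factor close to $\ln q$ at each of the $2n-1$ changes between the two series.

### 3.1 Schemes

**Definition 3.1.** A *scheme* of depth $N$ over a finite alphabet consists of:

- a finite probability space with positive rational probabilities, and a random rule $\sigma$;
- partitions $\mathcal F_1,\dots,\mathcal F_T$ of this space, each refining the previous one;
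- sets $B_t\subseteq\Sigma^N$, where $B_t$ depends only on the cell of $\mathcal F_t$, and $B_1,\dots,B_T$ are disjoint for every outcome.

A string $z\in B_t$ is *played* at stage $t$. Let $\alpha(z)$ be the probability, given the cell of $\mathcal F_t$, that $z$ follows $\sigma$ on the even positions. Let $\beta(z)$ be the same for the odd positions. The *weight* of $z$ is $w(z)=\alpha(z)\beta(z)$. Put $W_t=\sum_{z\in B_t}w(z)$. The *value* of the scheme is $\mathbb E\sum_tW_t$.

Let $R_t=\mathbb E[W_t+\dots+W_T\mid\mathcal F_t]$ and $R_{T+1}=0$. Let $V$ be the maximum of $R_t$ over all stages and cells. Then $V$ is at least the value of the scheme.

**Lemma 3.2.** *There is an algorithm that, given a scheme of depth $2n$ over a finite subset of $\Sigma$ with $V>0$, enumerates nested cells $C_t\in\mathcal F_t$ for some consecutive stages $t$, with the following properties. The strings played in these cells have total weight at most $2V$, and one of them satisfies*

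$$w(z)>0,\qquad m_X(z)\,m_Y(z)\leqslant4w(z)/V^2 .$$

*Proof.* The method of conditional expectations is used. For some strings, the algorithm records nonnegative rationals $u_X(z)\leqslant m_X(z)$ and $u_Y(z)\leqslant m_Y(z)$. Let $W$ be the total weight of these strings, and define the random variable

$$U=\tfrac12\sum_{z\text{ recorded}}\Big(u_X(z)\,[z\text{ follows }\sigma\text{ on even positions}]+u_Y(z)\,[z\text{ follows }\sigma\text{ on odd positions}]\Big).$$

Causality of $m_X$ and $m_Y$ implies that $U\leqslant1$. At the start of each stage $t$, the algorithm maintains

$$\mathbb E[\,U+R_t/V\mid C_t\,]\geqslant1+W/V. \tag{5}$$

It begins with nothing recorded, at a stage and a cell where $R_t=V$.

At stage $t$ it outputs $C_t$. It then enumerates $m_X$ and $m_Y$ until every $z\in B_t$ of positive weight has lower bounds with $u_X(z)u_Y(z)>4w(z)/V^2$, and records these bounds. This increases $\mathbb E[U\mid C_t]$ by

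$$\sum_z\tfrac12\big(\alpha(z)u_X(z)+\beta(z)u_Y(z)\big)\geqslant\sum_z\sqrt{w(z)u_X(z)u_Y(z)}\geqslant2W_t/V .$$

Meanwhile $W$ increases by $W_t$, and $\mathbb E[R_{t+1}\mid C_t]=R_t-W_t$. For the new $U$ and $W$ this gives

$$\mathbb E[\,U+R_{t+1}/V\mid C_t\,]\geqslant1+W/V .$$

If $t<T$, some cell $C_{t+1}\subseteq C_t$ therefore satisfies (5), and the algorithm chooses the first such cell.

If stage $T$ were completed, then $1\geqslant\mathbb E[U\mid C_T]\geqslant1+W/V$. This forces $W=0$, hence $U=0$, which is a contradiction. So the algorithm waits forever at some stage $t$, and $B_t$ contains the required string. At that stage, (5) and $U\leqslant1$ give $W\leqslant R_t\leqslant V$. Also $W_t\leqslant R_t\leqslant V$, which proves the bound on the total weight. □

The function that equals $w/(2V)$ on the strings played in these cells, and zero elsewhere, is an enumerable semimeasure. Hence a scheme that is computed from $n$ and $q$ yields a pair with

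$$G\geqslant^+\log V. \tag{6}$$

### 3.2 Labels and tags

Each symbol will carry a label, taken from a chain of shrinking sets. The next symbol carries a tag, which tells from which set the label was taken. Randomly shrinking sets are a familiar source of harmonic lower bounds for on-line algorithms [1]. The tag has the role that $K(x)$ has in Gács' example [9].

Fix integers $b\geqslant2$ and $s\geqslant1$. Let $s_1=s$ and $s_{j+1}=\lfloor(1-1/b)s_j\rfloor$. Let $L$ be the last index with $s_L>0$. Then $s_L=1$ and $L\leqslant1+b\ln s$. Put

$$h_j=1-s_{j+1}/s_j\geqslant1/b,\qquad \Delta_j=[\,s_{j+1}+1,\ s_j+1).$$

The intervals $\Delta_1,\dots,\Delta_L$ partition $[1,s+1)$. Every $\xi\in\Delta_j$ satisfies $\xi\geqslant(1-1/b)s_j$, and hence

$$h_j\geqslant(1-1/b)\int_{\Delta_j}\frac{d\xi}{\xi}. \tag{7}$$

Let $d=N-1$, and fix a nonempty set $J\subseteq\{1,\dots,L\}^d$. The scheme is defined as follows.

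*Strings.* Labels $a_1,\dots,a_d\in\{1,\dots,s\}$ and tags $\mathbf j=(j_1,\dots,j_d)$ define the string with

$$z_i=(j_{i-2},\,j_{i-1},\,a_i),\qquad i=1,\dots,N.$$

Here $j_{-1}=j_0=a_N=1$ are dummy values. This uses at most $sL^2$ symbols.

*Probability space.* For every tag sequence $\tau$ of length less than $d$, choose a chain

$$\{1,\dots,s\}=S(\tau1)\supset S(\tau2)\supset\dots\supset S(\tau L),\qquad|S(\tau j)|=s_j .$$

The chains are uniformly distributed and independent.

*Rule.* At position $i$, the rule reads $j_1,\dots,j_{i-2}$ and $a_{i-1}$ from $z^{i-1}$, and outputs $(j_{i-2},j,a)$. Here $j$ is the largest index with $a_{i-1}\in S(j_1\dots j_{i-2}\,j)$, and $a$ is the only element of $S(j_1\dots j_{i-2}\,j\,L)$. For $i=1$, the tags are dummies and $a$ is the element of $S(L)$. For $i=N$, the label is the dummy. On strings of another form the rule is arbitrary.

*Stages.* The stages are the sequences $\mathbf j\in\{1,\dots,L\}^d$ in lexicographic order. At stage $\mathbf j$, the sets $S(\tau)$ are known for all nonempty prefixes $\tau$ of $\mathbf j$ and of the earlier stages. If $\mathbf j\in J$, all strings with tags $\mathbf j$ and with $a_i\in S(\mathbf j^i)$ for $i\leqslant d$ are played. Otherwise nothing is played. Since a string determines its tags, no string is played twice.

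**Lemma 3.3.** *In this scheme,*

$$w(z)=\prod_{i\leqslant d}\frac{h_{j_i}}{s_{j_i}},\qquad V=\sum_{\mathbf j\in J}\ \prod_{i\leqslant d}h_{j_i}.$$

*If $sL^2\leqslant|\Sigma|$ and the parameters are computed from $n$ and $q$, then some played string satisfies*

$$m(y)\,m(x|y\uparrow^+)\ \geqslant^*\ \frac{w(z)}V\ \geqslant\ \frac V4\,m(x|y\uparrow)\,m(y|x\uparrow^+). \tag{8}$$

*Proof.* Let $z$ be played at stage $\mathbf j$. In the chain that belongs to $\mathbf j^{i-1}$, exactly the first $j_i$ sets are known. Consider two events about this chain:

- $E_i$: its last set is $\{a_i\}$. The conditional probability is $1/s_{j_i}$.
- $E_i'$: the last set that contains $a_i$ has index $j_i$. The conditional probability is $h_{j_i}$.

One has $z_i=\sigma(z^{i-1})$ iff both $E'_{i-1}$ and $E_i$ hold, where $E'_0$ and $E_N$ are certain. Thus $z$ follows $\sigma$ on the odd positions iff $E_1,E_2',E_3,\dots,E_d$ hold. It follows $\sigma$ on the even positions iff $E_1',E_2,E_3',\dots,E'_d$ hold. Each list has one event for each of $d$ conditionally independent chains. This gives the formula for $w$. It follows that $W_{\mathbf j}=\prod_ih_{j_i}$ for $\mathbf j\in J$, for every outcome, which gives the formula for $V$.

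Run the algorithm of Lemma 3.2. It yields the second inequality of (8). On the strings played in the enumerated cells, define

$$P_Y(y)=\frac1V\prod_{i\leqslant d}h_{j_i}\prod_{i\leqslant d,\ i\text{ even}}\frac1{s_{j_i}},\qquad P_X(x|y)=\prod_{i\text{ odd}}\frac1{s_{j_i}},$$

and let both functions be zero elsewhere. They are enumerable, and $P_YP_X=w/V$ on these strings.

The series $y$ consists of all the tags and of the labels with even index. The sum of $P_Y$ over the series with tags $\mathbf j$ is at most $\prod_ih_{j_i}/V$. So $P_Y$ is a semimeasure.

The enumerated cells are nested, so all sets that were used belong to one outcome. Fix this outcome. The prefix $y^i$ contains $j_1,\dots,j_{2i-1}$. Consider the procedure that, after reading $y^i$, copies the two tags of $x_i$ and draws its label uniformly from $S(\mathbf j^{2i-1})$. It produces $x$ with probability at least $P_X(x|y)$. Hence $P_X$ is causal for the order $y_1x_1\dots y_nx_n$ with inputs $y$. Universality gives the first inequality of (8). □

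Since $m(y|x\uparrow)\geqslant^*m(y)$, inequality (8) implies $D\geqslant^+\log V$. Remark that the winning explanation does not even use feedback from $x$ to $y$.

*Proof of Proposition 1.2, second part: lower bounds.* For large $q$, take $b=\lceil\ln q\rceil$, $s=\lfloor q/b^4\rfloor$ and $J=\{1,\dots,L\}^d$. Then $L\leqslant b^2$, so $sL^2\leqslant q$. By (7),

$$V^{1/d}=\sum_jh_j\geqslant(1-1/b)\ln(s+1)\geqslant\ln q-4\ln b-1 .$$

Lemma 3.3 gives a pair with $D\geqslant(2n-1)\log\ln q-O(\eta)$. For the finitely many remaining $q\geqslant3$, $\eta$ has order $n$, and any pair with $x=y$ satisfies this bound.

By (1), the same pair satisfies the bound for $G$. By (1) and (3), it also satisfies

$$A=^+G-A'\geqslant(n-1)\log\ln q-O(\eta). \qquad\square$$

*Proof of Proposition 1.3, second part: lower bounds.* For large $\rho$, take

$$b=\rho,\qquad s=3^{d\rho},\qquad\rho'=\rho-\lceil3\ln\rho\rceil,\qquad J=\Big\{\mathbf j:\prod_is_{j_i}\leqslant(2e^{\rho'})^d\Big\}.$$

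Every point $\xi\in[1,\infty)^d$ with $\prod_i\xi_i\leqslant e^{d\rho'}$ lies in a box $\Delta_{j_1}\times\dots\times\Delta_{j_d}$. For this box $s_{j_i}\leqslant2\xi_i$, so $\mathbf j\in J$. In the coordinates $\ln\xi_i$ these points form a simplex. By (7) and Stirling's formula,

$$V\geqslant(1-1/\rho)^d\,\frac{(d\rho')^d}{d!}\geqslant\frac{\big((1-1/\rho)\,e\rho'\big)^d}{e\sqrt d}.$$

The parameter $\rho$ costs a factor $O(\rho^4)$ in the first inequality of (8). The resulting pair has $D\geqslant\log V-O(\log\rho)$. This is the required bound, and by (1) it also holds for $G$.

It remains to check the condition on $m(x,y)$. One has

$$\sum_jh_js_j^{-1/\rho}=\sum_j(s_j-s_{j+1})\,s_j^{-1-1/\rho}\leqslant\sum_{k\geqslant1}k^{-1-1/\rho}\leqslant1+\rho .$$

By the definition of $J$, it follows that $V\leqslant(2e^{\rho'})^{d/\rho}(1+\rho)^d\leqslant(2e(1+\rho))^d$. Also $w(z)\geqslant(2\rho e^{\rho'})^{-d}$. For large $\rho$, therefore,

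$$w(z)/V\geqslant\big(4e\rho(1+\rho)e^{\rho'}\big)^{-d}\geqslant e^{-d\rho}.$$

By (8), $m(x,y)\geqslant^*\rho^{-4}e^{-(2n-1)\rho}$. This implies $m(x,y)\geqslant e^{-2n\rho}$ once $\rho$ exceeds a constant that does not depend on $n$. □

### 3.3 Hidden common causes

*Proof of Corollary 1.4.* Let $q=k^2$, and let $x,y$ be the pair from Proposition 1.2 for alphabet size $k$. For $r\in\{0,\dots,k-1\}^n$, define two series over $q$ symbols by

$$x_i'=(x_i,\ r_i),\qquad y_i'=(x_i,\ y_i-r_i\bmod k).$$

Considered as functions of arbitrary $x,y$, the sums

$$Q_X=\sum_rm(x'|y'\uparrow),\qquad Q_Y=k^{-n}\sum_rm(y'|x'\uparrow^+)$$

are enumerable, and causal with even and with odd inputs respectively. Indeed, a rule for $y$ induces one rule for $y'$ that serves all $r$, because $r_i$ is visible in $x_i'$. A rule for $x$ induces a rule for $x'$ for each fixed $r$. Hence $Q_X\leqslant^*m(x|y\uparrow)$ and $Q_Y\leqslant^*m(y|x\uparrow^+)$.

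By Markov's inequality, at least $\frac35$ of all $r$ satisfy both

$$m(x'|y'\uparrow)\leqslant5k^{-n}Q_X\qquad\text{and}\qquad m(y'|x'\uparrow^+)\leqslant5Q_Y .$$

Since $m(x',y')\geqslant^*k^{-n}m(x,y)$, these $r$ have $G(x',y')\geqslant^+G(x,y)$. The bijection $r\mapsto y-r$ exchanges $x'$ and $y'$. Some $r$ therefore satisfies this bound for both orders. Finally, $\log\ln k=\log\ln q-1$. □

## 4 Fixed alphabets and binary timeseries

For small $q$, the error term in Proposition 1.2 is as large as the main term. This section shows that schemes still determine the maximum of $G$, and applies this to $q=2$.

### 4.1 Optimality of schemes

Let $\Lambda_N(q)$ be the supremum of the values of the schemes of depth $N$ over $q$ symbols. Here $N$ may be any nonnegative integer. A deterministic rule shows that $\Lambda_N\geqslant1$. Since no string is played twice, $\Lambda_N\leqslant q^N$.

**Proposition 4.1.** *For all $n\geqslant1$ and $q\geqslant2$,*

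$$\max G=\log\Lambda_{2n}(q)+O\big(\log(2n\log q)\big).$$

*Proof.* Let $k$ be the integer with $2^k<\Lambda_N\leqslant2^{k+1}$. Given $k$, a scheme with value above $2^k$ can be found by search. The lower bound follows from (6), after paying for the parameter $k$.

The upper bound is a minimax argument, in the manner of [12]. Let $k\geqslant0$, $k_X$ and $k_Y$ be any integers with

$$2^{k_X+k_Y}\geqslant2^k\Lambda_N. \tag{9}$$

A *list* is a sequence $z_{(1)},z_{(2)},\dots$ of at most $2^k$ distinct strings from $\Sigma^N$. For a function $\theta$ from lists to $[0,1]$, write $\theta_t=\theta(z_{(1)},\dots,z_{(t)})$. The claim is that some $\theta$ satisfies, for all lists and all rules $\sigma$,

$$
\begin{aligned}
&\sum_t2^{-k_X}\theta_t\,[z_{(t)}\text{ follows }\sigma\text{ on even positions}]\\
&\quad+\sum_t2^{-k_Y}(1-\theta_t)\,[z_{(t)}\text{ follows }\sigma\text{ on odd positions}]\ \leqslant\ 1 .
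\end{aligned}\tag{10}
$$

The left side is affine in $\theta$, and there are finitely many lists and rules. By the minimax theorem and continuity, it suffices to satisfy (10) in expectation for each rational distribution on pairs of a list and a rule.

Such a distribution is a scheme, in which stage $t$ reveals and plays the $t$-th string of the list, if there is one. Choose $\theta_t\in\{0,1\}$ to select the smaller of $2^{-k_X}\alpha(z_{(t)})$ and $2^{-k_Y}\beta(z_{(t)})$. The minimum is at most the geometric mean. By Cauchy–Schwarz, the expectation is at most

$$2^{-(k_X+k_Y)/2}\ \mathbb E\sum_t\sqrt{w(z_{(t)})}\leqslant2^{-(k_X+k_Y)/2}\sqrt{2^k\Lambda_N}\leqslant1 .$$

This proves the claim. Since (10) is a finite system of rational linear inequalities, it has a rational solution.

Given $k,k_X,k_Y$, search for such a solution. Then list the strings with $m(z)>2^{-k}$ as they are discovered, and put

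$$Q_X(z_{(t)})=2^{-k_X}\theta_t,\qquad Q_Y(z_{(t)})=2^{-k_Y}(1-\theta_t).$$

Both functions are zero elsewhere, and everywhere if the search fails. They are enumerable, and causal by (10). Under (9), every listed string has $Q_X\geqslant2^{-k_X-1}$ or $Q_Y\geqslant2^{-k_Y-1}$.

Now fix $z$, and let

$$k=\lfloor-\log m(z)\rfloor+1,\qquad l_X=\lfloor-\log m_X(z)\rfloor,\qquad l_Y=\lfloor-\log m_Y(z)\rfloor .$$

Put $f=\lfloor(l_X+l_Y-k-\log\Lambda_N)/2\rfloor$, $k_X=l_X-f$ and $k_Y=l_Y-f$. Then (9) holds, and $z$ is listed. Thus $Q_X(z)\geqslant2^{f-1}m_X(z)$ or $Q_Y(z)\geqslant2^{f-1}m_Y(z)$.

Since $m,m_X,m_Y\geqslant^*q^{-N}$, the three parameters have absolute value $O(N\log q)$. Universality therefore gives $f\leqslant O(\log(N\log q))$. Finally $G\leqslant^+\log\Lambda_N+2f$. □

### 4.2 The binary rate

A *prefix scheme* of depth $d$ is defined like a scheme, except that the played strings may have any length from 1 to $d$. For each outcome, no played string may be a prefix of another one.

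**Lemma 4.2.** *In a prefix scheme of depth $d$, let $c_i$ be the expected total weight of the played strings of length $i$. Then for $N\geqslant d$,*

$$\Lambda_N\geqslant\sum_{i\leqslant d}c_i\,\Lambda_{N-i}.$$

*Proof.* For each $i\leqslant d$, fix a scheme of depth $N-i$. For each stage $t$ and each nonempty string $v$ of length at most $d$, take an independent copy of the scheme of depth $N-l(v)$.

Replace stage $t$ by the stages of the copies $(t,v)$, one copy after another. During these stages the cell of $\mathcal F_t$ is known, together with all that the copies have revealed so far. When copy $(t,v)$ plays $u$, play $vu$ if $v\in B_t$. On extensions of a string $v\in B_t$, use the rule of copy $(t,v)$. Elsewhere use the old rule, extended arbitrarily.

By the prefix condition, no string is played twice, and the rule is unchanged on the proper prefixes of a played $v$. By independence, $\alpha(vu)=\alpha(v)\alpha(u)$ and $\beta(vu)=\beta(v)\beta(u)$ if $l(v)$ is even. If $l(v)$ is odd, $\alpha(u)$ and $\beta(u)$ change places. In both cases $w(vu)=w(v)w(u)$. Take expectations, and then suprema over the chosen schemes. □

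In particular $\Lambda_{N+N'}\geqslant\Lambda_N\Lambda_{N'}$. By Fekete's lemma and Proposition 4.1, the rate

$$c(q)=\lim_{n\to\infty}\frac{\max G}n=\sup_n\frac{\log\Lambda_{2n}(q)}n$$

exists for every $q\geqslant2$. By Proposition 1.2, $c(q)=2\log\ln q+O(\ln\ln q/\ln q)$ for $q\geqslant 3$. The bounds of [5] read $\log\frac32\leqslant c(2)<1$.

**Proposition 4.3.** $c(2)\geqslant\log1.50003>\log\frac32$.

*Proof.* Consider two bits $a_1,a_2$ and an event $F$ of probability $\delta=1/32$. Outside $F$, the bits are independent and uniform. On $F$, $a_2=1$, and $a_1=0$ has conditional probability $\frac35$. The rule is

$$\sigma(\epsilon)=a_1,\qquad\sigma(v_1)=[v_1=a_1],\qquad\sigma(v_1v_2)=a_2,\qquad\sigma(v_1v_2v_3)=[v_3=a_2].$$

Nothing is known at stage 1. Stage 2 reveals whether $F$ holds, stage 3 reveals $a_2$, and stage 4 reveals $a_1$. The table gives the played strings, and the conditions under which they follow $\sigma$.

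| Stage | Played | Odd positions | Even positions | Weight |
|---|---|---|---|---|
| 1 | $00$ | $a_1=0$ | $a_1=1$ | $\frac14-\frac{\delta^2}{100}$ |
| 1 | $1000$ | $a_1=1,\ a_2=0$ | $a_1=0,\ a_2=1$ | $\frac{1-\delta}4\big(\frac{1-\delta}4+\frac{3\delta}5\big)$ |
| 2 | $101$, on $F$ | $a_1=1,\ a_2=1$ | $a_1=0$ | $\frac6{25}$ |
| 2 | $1010$, outside $F$ | $a_1=1,\ a_2=1$ | $a_1=0,\ a_2=0$ | $\frac1{16}$ |
| 3 | $10a_21$, outside $F$ | $a_1=1$ | $a_1=0$ | $\frac14$ |
| 4 | $a_11$ | always | always | $1$ |

This is a prefix scheme with

$$c_2=\frac54-\frac{\delta^2}{100},\qquad c_3=\frac{6\delta}{25},\qquad c_4=\frac38-\frac{23\delta}{80}-\frac{7\delta^2}{80}.$$

For $\mu^2=\frac32$,

$$\sum_ic_i\mu^{-i}=1+\delta\Big(\frac4{25}\sqrt{\frac23}-\frac{23}{180}\Big)-\frac{41}{900}\delta^2>1.000044 .$$

Increasing $\mu^2$ to $1.50003$ divides each term by at most $1.00002^2<1.000041$, so the sum remains above 1. For this $\mu$, Lemma 4.2 and $\Lambda_N\geqslant1$ give $\Lambda_N\geqslant\mu^{N-4}$ by induction. Hence $c(2)\geqslant\log\mu^2$. □

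**Question 4.4.** *What is the value of $c(2)$? What is the second term in the expansion of $c(q)$ for large $q$?*

## 5 Conclusion

For a large alphabet, each change from one series to the other can multiply an ideal likelihood ratio by $(1+o(1))\ln q$, and on average it cannot contribute more. This fixes the optimal rates for the three lower bounds of [4], up to a term that vanishes as $q$ grows. For long series with many bits per sample, doubling the number of bits adds only about two bits of possible evidence per pair of samples.

For a fixed alphabet, the rate at which the chain rule can be violated equals the growth rate of a finite problem about revealing a random rule. For binary series, this rate is strictly larger than the one given by the game with one round.

## References

[1] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2):221–237, 1995.

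[2] G. Barmpalias and L. Liu. Aspects of Muchnik's paradox in restricted betting. arXiv:2201.07007, 2022.

[3] B. Bauwens. Additivity of on-line decision complexity is violated by a linear term in the length of a binary string. arXiv:0908.4457, 2009.

[4] B. Bauwens. Influence tests I: ideal composite hypothesis tests, and causal semimeasures. arXiv:0912.2688, 2009.

[5] B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. In *31st International Symposium on Theoretical Aspects of Computer Science*, 2014. arXiv:1307.4007.

[6] B. Bauwens and M. Marchenko. Space-bounded online Kolmogorov complexity is additive. arXiv:2502.02777, 2025.

[7] B. Bauwens and A. Shen. Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity. *Journal of Symbolic Logic*, 79(2):620–632, 2014.

[8] A. Chernov, A. Shen, N. Vereshchagin, and V. Vovk. On-line probability, complexity and randomness. In *Algorithmic Learning Theory*, pages 138–153. Springer, 2008.

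[9] P. Gács. On the symmetry of algorithmic information. *Soviet Mathematics Doklady*, 15:1477–1480, 1974.

[10] An. A. Muchnik. Algorithmic randomness and splitting of supermartingales. *Problems of Information Transmission*, 45(1):54–64, 2009.

[11] G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Test martingales, Bayes factors and p-values. *Statistical Science*, 26(1):84–101, 2011.

[12] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. In *18th Annual Symposium on Foundations of Computer Science*, pages 222–227, 1977.
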